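\documentclass[onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{problem}[theorem]{Problem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\Hm}{H_{\infty}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Leak}{\mathcal{L}}
\allowdisplaybreaks

\begin{document}

\title{On the Entropy Threshold for Almost Perfect Security of All-or-nothing Transforms with Independent Inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A combinatorial asymmetric $(t_i,t_o,s,v)$-all-or-nothing transform (AONT) is an unkeyed bijection on $s$ blocks for which any $s-t_o$ outputs reveal nothing about any $t_i$ inputs, provided that the inputs are uniform. For independent non-uniform inputs, Gu, Akao, Esfahani, Miao and Sakurai bounded the leakage by the entropy deficiency of the inputs. At every fixed entropy rate below one, this bound is linear in the block length.

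This paper determines the threshold above which one fixed transform has negligible leakage when the input distribution is unknown. Fix $1\le t_i<t_o<s$. Let the inputs be independent $n$-bit blocks with min-entropy rates at least $\delta_1,\ldots,\delta_s$, and let $\sigma$ be the sum of the $s-t_i$ smallest of these constants. If $\sigma>s-t_o$, we construct for all large $n$ a combinatorial asymmetric AONT, computable and invertible in polynomial time, that leaks $2^{-\Omega(n)}$ bits for all such distributions at once. It depends on the rates, uses no key, seed or expansion, and relies on a recent two-source extractor of Li. If $\sigma<s-t_o$, every bijection leaks $\Omega(n)$ bits for some such distribution. Every linear AONT does so as soon as all the rates are below one. Finally, we show non-constructively that a single transform works above the threshold for all rates and all $t_i<t_o$.
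\end{abstract}

\section{Introduction}

Rivest~\cite{Rivest} proposed all-or-nothing transforms (AONTs) as a public and invertible way of encoding a message so that an adversary who lacks part of the encoding learns nothing about any message block. Stinson~\cite{Stinson} gave an unconditionally secure version, which was later extended to several missing blocks~\cite{DES}, and to different numbers of protected and missing blocks~\cite{ESasy}. These transforms need no key, randomness or extra storage, because each input is masked by the other inputs. For the same reason, their security depends on the distribution of the data, which the designer usually does not know.

\subsection{Combinatorial AONT}

Let $[s]=\{1,\ldots,s\}$. For a tuple $x$ we write $x_I=(x_i)_{i\in I}$, and $x_{-i}$ for $x$ without its $i$th entry. Logarithms are to base $2$. We describe an AONT by a bijection, whose graph is the usual array with $2s$ columns.

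\begin{definition}[\cite{ESasy}]\label{def}
Let $|\Gamma|=v$ and $1\le t_i\le t_o<s$. A \emph{combinatorial asymmetric $(t_i,t_o,s,v)$-AONT} is a bijection $\phi:\Gamma^s\to\Gamma^s$ such that, for all $I,J\subseteq[s]$ with $|I|=t_i$ and $|J|=s-t_o$, the pair $(x_I,\phi(x)_J)$ takes each possible value for exactly $v^{t_o-t_i}$ tuples $x$. The case $t_i=t_o$ is called \emph{symmetric}.
\end{definition}

For random inputs $X=(X_1,\ldots,X_s)$ and outputs $Y=\phi(X)$, the \emph{leakage} is the mutual information
\[
\Leak(I,J)=H(X_I)-H(X_I|Y_J)=H(Y_J)-H(Y_J|X_I).
\]
\emph{Perfect security} means that $\Leak(I,J)=0$ whenever $|I|=t_i$ and $|J|=s-t_o$. It holds when $X$ is uniform. Esfahani and Stinson~\cite{ESsec} proved that in the symmetric case no other distribution of full support has this property, and they asked for upper bounds on the leakage. Gu, Akao, Esfahani, Miao and Sakurai obtained the following one.

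\begin{theorem}[{\cite[Section III]{Gu}}]\label{thm-gu}
For a combinatorial asymmetric $(t_i,t_o,s,v)$-AONT with mutually independent inputs, $|I|=t_i$ and $|J|=s-t_o$,
\[
H(X_I|Y_J)\ge\max\Big\{0,\ \sum_{i\in[s]}H(X_i)-(s-t_i)\log v\Big\}.
\]
In particular, $\Leak(I,J)\le\sum_{i\notin I}(\log v-H(X_i))$.
\end{theorem}

For $n$-bit blocks of entropy $0.99n$, this allows the leakage of $\Omega(n)$ bits. The bound also does not improve when more outputs are withheld. Cryptographic use calls for negligible leakage, achieved by a transform that is fixed before the distribution is.

From now on $\Gamma=\{0,1\}^n$. The min-entropy of $Z$ is $\Hm(Z)=-\log\max_z\Pr[Z=z]$. For $\delta=(\delta_1,\ldots,\delta_s)\in[0,1]^s$, let $\mathcal{P}_n(\delta)$ be the class of all distributions under which $X_1,\ldots,X_s$ are mutually independent and $\Hm(X_i)\ge\delta_in$ for every $i$.

\begin{problem}\label{prob}
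For which $\delta$ is there one AONT whose leakage is negligible in $n$ for every distribution in $\mathcal{P}_n(\delta)$? Can it be computed and inverted efficiently?
\end{problem}

\subsection{The entropy threshold}

Throughout, $s$, $t_i$, $t_o$ and $\delta$ are fixed and $n$ grows. Put
\[
p=s-t_o,\qquad q=s-t_i,\qquad \sigma(\delta)=\min_{S\subseteq[s],\,|S|=q}\ \sum_{i\in S}\delta_i .
\]
We solve Problem~\ref{prob} whenever $\sigma(\delta)\ne p$.

If $\sigma(\delta)>p$, which forces $t_i<t_o$, we construct a combinatorial asymmetric AONT, computable and invertible in polynomial time, such that
\[
H(X_I|Y_J)\ge H(X_I)-2^{-\Omega(n)}
\]
for every distribution in $\mathcal{P}_n(\delta)$ and all $|I|=t_i$, $|J|=p$ (Theorem~\ref{thm-main}). If $\sigma(\delta)<p$, every bijection leaks $\Omega(n)$ bits for some distribution in $\mathcal{P}_n(\delta)$ (Theorem~\ref{thm-conv}). For equal rates, the best worst-case leakage therefore drops from linear to exponentially small at the rate
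\[
\frac{s-t_o}{s-t_i}.
\]

The authors of~\cite{Gu} also asked about linear AONTs. These leak $\Omega(n)$ bits in the worst case whenever all the rates are below one (Theorem~\ref{thm-lin}), so nonlinearity is necessary. Our efficient transform depends on $\delta$. If efficiency is not required, one transform serves all $\delta$ and all $t_i<t_o$. It comes within statistical distance $\varepsilon$ of perfect security with $O(\log(n/\varepsilon))$ bits of entropy above the threshold (Theorem~\ref{thm-univ}).

\subsection{Related work}

Statistically secure AONTs for arbitrary messages are known when the encoder may use fresh randomness and lengthen the message~\cite{CDHKS,DSS}. Masking non-uniform messages with one another has also been studied in wiretap and network coding. Matsumoto and Hayashi~\cite{MH} use a random linear bijection chosen independently of the messages. The entropy condition that privacy amplification gives in that seeded model is the analogue of our threshold. The schemes of~\cite{CVBK,TC} use knowledge of the source statistics or a seed. In our setting there is no seed, and the distribution may be chosen with full knowledge of the transform.

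We use the seeded extractors of Guruswami, Umans and Vadhan~\cite{GUV} and the two-source extractors in a recent preprint of Li~\cite{Li26} as black boxes. The older extractors of~\cite{CZ,Li15} give the same threshold with any inverse polynomial leakage (Remark~\ref{rem-old}).

Several ideas are borrowed as well. Extracting a seed from a source and applying it to that same source is due to Gabizon, Raz and Shaltiel~\cite{GRS}, and Step~2 of our main proof follows Shaltiel's general form of their argument~\cite{Shaltiel}. Repeated extraction with fresh seeds goes back to~\cite{WZ}, and invertible extractors were applied to wiretap protocols in~\cite{CDS}. Summing an extractor over all pairs of sources is a standard device; see~\cite{CGo}. Our header resembles Rivest's package transform combined with Shamir's secret sharing~\cite{Shamir}. Two further ingredients are needed to obtain an AONT. One stores a data-dependent seed without expansion while satisfying Definition~\ref{def} exactly (Lemma~\ref{lem-header}). The other is an invertible linear map for which every set of $p$ outputs uses almost all of the guaranteed entropy, yet leaves some entropy of one input untouched (Lemma~\ref{lem-linear}).

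Section~\ref{sec-above} gives the efficient construction. Section~\ref{sec-below} proves the lower bounds on the leakage. Section~\ref{sec-univ} treats unknown rates, and Section~\ref{sec-concl} lists open questions.

\section{Asymmetric AONT with independent inputs above the threshold}\label{sec-above}

Call a random variable \emph{$\varepsilon$-uniform} if its statistical distance from the uniform distribution on its ambient set is at most $\varepsilon$. The main result of this paper is the following.

\begin{theorem}\label{thm-main}
Fix $1\le t_i<t_o<s$ and $\delta\in[0,1]^s$ with $\sigma(\delta)>s-t_o$. There are a constant $c>0$ and, for all sufficiently large $n$, a combinatorial asymmetric $(t_i,t_o,s,2^n)$-AONT $\phi$ such that $\phi$ and $\phi^{-1}$ are computable in deterministic time polynomial in $n$, and the following hold for every distribution in $\mathcal{P}_n(\delta)$ and all $I,J$ with $|I|=t_i$ and $|J|=s-t_o$.
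\begin{enumerate}
\item[(1)] If $X_I$ is set to any fixed value, then $Y_J$ is $2^{-cn}$-uniform.
\item[(2)] $H(X_I|Y_J)\ge H(X_I)-2^{-cn}$.
\end{enumerate}
\end{theorem}

The transform derives a short seed from the inputs, permutes each input according to that seed, and mixes the results linearly. We first collect the known results that will be used.

\subsection{Tools}

\begin{lemma}\label{lem-facts}
\begin{enumerate}
\item[(1)] If $V$ takes at most $2^a$ values and $b\ge0$, then with probability at least $1-2^{-b}$ over the value of $V$, the min-entropy of $Z$ conditioned on that value is at least $\Hm(Z)-a-b$.
\item[(2)] If $Z\in\{0,1\}^N$ is $\varepsilon$-uniform and $\varepsilon\le1/2$, then $H(Z)\ge N-\varepsilon N-h_2(\varepsilon)$, where $h_2$ is the binary entropy function.
\end{enumerate}
\end{lemma}

\begin{proof}
For (1), discard the values of $V$ of probability less than $2^{-a-b}$. For (2), couple $Z$ with a uniform $U$ so that $\Pr[Z\ne U]\le\varepsilon$, and apply Fano's inequality in $N\le H(Z)+H(U|Z)$.
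\end{proof}

\begin{lemma}[Strong seeded extractors~\cite{GUV}]\label{lem-guv}
There is a constant $C_0\ge1$ with the following property. For $N\ge2\ell$, $2^{-\ell/C_0}\le\varepsilon\le1/2$ and $d\ge C_0\log(N/\varepsilon)$, there is a polynomial-time function $E:\{0,1\}^N\times\{0,1\}^d\to\{0,1\}^\ell$ such that $(R,E(W,R))$ is $\varepsilon$-uniform whenever $\Hm(W)\ge2\ell$ and $R$ is uniform and independent of $W$.
\end{lemma}

A function $T$ of two $N$-bit strings is a \emph{$(k,\eta)$-two-source extractor} if $T(W,W')$ is $\eta$-uniform for all independent $W,W'$ of min-entropy at least $k$. Truncating the output preserves this property.

\begin{lemma}[Li~\cite{Li26}]\label{lem-li}
For every constant $\gamma>0$ there is $c_1>0$ such that, for all large $N$, there is a polynomial-time $(\gamma N,2^{-c_1N})$-two-source extractor with $\lfloor c_1N\rfloor$ output bits.
\end{lemma}

\subsection{A general construction}

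Let $K=\mathbb{F}_{2^a}$ with $2^a\ge2s+1$, and fix $2s$ distinct nonzero elements $\alpha_1,\ldots,\alpha_s,\omega_1,\ldots,\omega_s$ of $K$. Let $\Sigma$ be a finite set. We write each input as $x_i=(h_i,b_i)\in K\times\Sigma$, and call $h_i$ its \emph{header} and $b_i$ its \emph{payload}.

Suppose we are given bijections $\psi_r:\Sigma^s\to\Sigma^s$ for $r\in K$, and a function $G=(G_1,\ldots,G_s):\Sigma^s\to K^s$. On input $x$, let $f$ be the polynomial over $K$ of degree less than $s$ with
\begin{equation}\label{eq-f}
f(\alpha_i)=h_i+G_i(b)\qquad(i\in[s]).
\end{equation}
Define $y=\phi(x)$ by
\begin{equation}\label{eq-phi}
y_j=\big(f(\omega_j),\ \psi_{f(0)}(b)_j\big)\qquad(j\in[s]).
\end{equation}
The value $f(0)$ plays the role of the seed.

\begin{lemma}\label{lem-header}
Let $t_i<t_o$. If every $\psi_r$ is a combinatorial asymmetric $(t_i,t_o,s,|\Sigma|)$-AONT, then for every function $G$ the map $\phi$ is a combinatorial asymmetric $(t_i,t_o,s,|K||\Sigma|)$-AONT.
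\end{lemma}

\begin{proof}
From $y$ we recover $f$ by interpolation, then $b$ by inverting $\psi_{f(0)}$, and then $h$ from~\eqref{eq-f}. So $\phi$ is a bijection.

The correspondence between $x$ and $(f,b)$ is also bijective. Prescribe $x_I$ and $y_J$, and count the pairs $(f,b)$ that give these values. There are $|K|$ choices of $r=f(0)$. For each $r$, exactly $|\Sigma|^{t_o-t_i}$ tuples $b$ have the prescribed $b_I$ and $\psi_r(b)_J$. Given $r$ and $b$, the remaining conditions specify $f$ at $0$, at $\alpha_i$ for $i\in I$, and at $\omega_j$ for $j\in J$. These are $1+t_i+s-t_o\le s$ distinct points, so there are $|K|^{t_o-t_i-1}$ choices of $f$. The total is $(|K||\Sigma|)^{t_o-t_i}$.
\end{proof}

\subsection{Three components}

Let $F=\mathbb{F}_{2^\ell}$ and $\Sigma=F^m$. We begin with the linear mixing map. Fix $\rho\le q$ and integers
\begin{equation}\label{eq-e}
e_1\ge\cdots\ge e_\rho\ge1,\qquad e_1+\cdots+e_\rho=m,\qquad pe_1\le m.
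\end{equation}
For $\lambda\in[e_1]$ put $m_\lambda=|\{u:e_u\ge\lambda\}|$. Then $\sum_\lambda m_\lambda=m$, and $\lambda\le e_u$ if and only if $m_\lambda\ge u$.

Given linear forms $\theta_{i,j,\lambda}:F^m\to F$ and vectors $g_{i,j,\lambda}\in F^{m_\lambda}$ for $i,j\in[s]$ and $\lambda\in[e_1]$, define $\Lambda:\Sigma^s\to\Sigma^s$ by
\begin{equation}\label{eq-Lambda}
\Lambda(w)_j=\Big(\sum_{i\in[s]}\theta_{i,j,\lambda}(w_i)\,g_{i,j,\lambda}\Big)_{\lambda\in[e_1]}\ \in\ \bigoplus_\lambda F^{m_\lambda}=F^m.
\end{equation}
For $|J|=p$ and $u\in[\rho]$, let
\[
P_{i,J,u}=(\theta_{i,j,\lambda})_{j\in J,\ \lambda\le e_u}:\ F^m\to F^{pe_u}.
\]

\begin{lemma}\label{lem-linear}
For all large $\ell$, the forms and vectors can be found in time polynomial in $\ell$ so that the following hold for every $J$ with $|J|=p$.
\begin{enumerate}
\item[(1)] Every $P_{i,J,u}$ is surjective, and $\Lambda(w)_J$ depends on $w_i$ only through $P_{i,J,1}(w_i)$.
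\item[(2)] Let $W_1,\ldots,W_s$ be independent and let $i_1,\ldots,i_\rho$ be distinct. If $P_{i_u,J,u}(W_{i_u})$ is $\varepsilon_u$-uniform for each $u$, then $\Lambda(W)_J$ is $(\sum_u\varepsilon_u)$-uniform.
\item[(3)] $\Lambda$ is a combinatorial asymmetric $(t_i,t_o,s,|\Sigma|)$-AONT.
\end{enumerate}
\end{lemma}

\begin{proof}
We impose three conditions.
\begin{enumerate}
\item[(a)] For all $i$ and $J$, the $pe_1$ forms in $P_{i,J,1}$ are linearly independent.
\item[(b)] For all $j$ and $\lambda$, any $m_\lambda$ of the vectors $g_{1,j,\lambda},\ldots,g_{s,j,\lambda}$ are linearly independent.
\item[(c)] $\Lambda$ is invertible.
\end{enumerate}
Regard the coefficients of the forms and vectors as variables. Each instance of (a) and (b) follows from the nonvanishing of a determinant of distinct variables; for (a) this uses $pe_1\le m$.

The determinant of $\Lambda$ is also a nonzero polynomial over $\mathbb{F}_2$. To see this, call $(i,j,\lambda)$ active if $i\in\{j,j+1,\ldots,j+m_\lambda-1\}$ modulo $s$. Each $(j,\lambda)$ lies in $m_\lambda$ active triples, to which we assign the $m_\lambda$ unit vectors. Each $i$ lies in $\sum_\lambda m_\lambda=m$ active triples, to which we assign the $m$ coordinate forms. If all other forms and vectors are zero, then $\Lambda$ permutes the $sm$ coordinates.

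The product of all these determinants is thus a nonzero polynomial, whose degree and number of variables do not depend on $\ell$. Take a subset of $F$ with one element more than this degree. The polynomial is nonzero at some point with all coordinates in that subset, and such a point is found with a constant number of field operations. The field itself can be constructed in deterministic polynomial time~\cite{Shoup}.

(1) This follows from (a) and~\eqref{eq-Lambda}.

(2) Since $P_{i_u,J,u}$ is surjective, we may change the law of $W_{i_u}$ by statistical distance at most $\varepsilon_u$ so that its image is exactly uniform. It therefore suffices to treat the case where all $\varepsilon_u=0$.

The vector $\Lambda(W)_J$ lies in $\mathcal{V}=\bigoplus_{j\in J}\bigoplus_\lambda F^{m_\lambda}$. Let $\mathcal{V}_u$ be the direct sum, over all $(j,\lambda)$, of the spans of $g_{i_1,j,\lambda},\ldots,g_{i_u,j,\lambda}$. Then $\mathcal{V}_0=0$, and $\mathcal{V}_\rho=\mathcal{V}$ by (b). Let $Z_u\in\mathcal{V}_u$ be the contribution of $W_{i_u}$ to $\Lambda(W)_J$.

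If $\lambda>e_u$, then $m_\lambda\le u-1$, and the $(j,\lambda)$ component of $\mathcal{V}_{u-1}$ is already all of $F^{m_\lambda}$. If $\lambda\le e_u$, then $m_\lambda\ge u$, and the $(j,\lambda)$ component of $\mathcal{V}_u/\mathcal{V}_{u-1}$ is one-dimensional with basis $g_{i_u,j,\lambda}$. Hence the class of $Z_u$ in $\mathcal{V}_u/\mathcal{V}_{u-1}$ has coordinate vector $P_{i_u,J,u}(W_{i_u})$, and so it is uniform.

By independence and induction, $Z_1+\cdots+Z_u$ is uniform on $\mathcal{V}_u$. For $u=\rho$ the sum is uniform on $\mathcal{V}$, and adding the independent contributions of the other inputs keeps it uniform.

(3) By (c), $\Lambda$ is a bijection. Fix $W_I$ and let the other $q\ge\rho$ inputs be independent and uniform. By (1) and (2), with $i_1,\ldots,i_\rho\notin I$, the vector $\Lambda(W)_J$ is exactly uniform. This is the condition of Definition~\ref{def}.
\end{proof}

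\begin{example}
Let $(t_i,t_o,s)=(1,2,3)$, $e_1=e_2=1$ and $w_i=(u_i,u_i')\in F^2$. One may take
\begin{align*}
\Lambda(w)_1&=(u_1+u_3,\ u_2+u_3),\\
\Lambda(w)_2&=(u_1'+u_3',\ u_2'+u_3'),\\
\Lambda(w)_3&=(u_1+u_3+u_3',\ u_2'+u_3+u_3').
\end{align*}
This map is invertible, although each output reads only one field element from each input. For independent inputs, an output is uniform as soon as two of the three elements it reads are uniform.
\end{example}

The second component permutes a single payload so that any prescribed projection of suitable size is almost uniform. Let $m\ge3$, and let $E:F^{m-1}\times\{0,1\}^d\to F$ be an extractor from Lemma~\ref{lem-guv}, with error $\varepsilon$. Note that $\varepsilon\ge2^{-\ell}$. For $r=(r_1,\ldots,r_m)\in(\{0,1\}^d)^m$, define $\pi_r:F^m\to F^m$ by the successive updates
\begin{equation}\label{eq-pi}
z_k\leftarrow z_k+E(z_{-k},r_k),\qquad k=1,\ldots,m,
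\end{equation}
each of which uses the current vector $z$. Each update is its own inverse, so $\pi_r$ is an efficiently invertible permutation.

\begin{lemma}\label{lem-hash}
Let $P:F^m\to F^e$ be linear and surjective, let $\Hm(B)\ge(e+3)\ell$, and let $R$ be uniform and independent of $B$. Then $(R,P(\pi_R(B)))$ is $2m\varepsilon$-uniform.
\end{lemma}

\begin{proof}
Row operations do not affect the claim. So we may assume that there are $k_1<\cdots<k_e$ such that the $u$th entry of $P(z)$ is $z_{k_u}$ plus a linear combination of earlier coordinates. The $u$th entry $V_u$ of $P(\pi_R(B))$ then depends only on $B$ and $R_1,\ldots,R_{k_u}$.

Fix $u$, put $k=k_u$, and fix $R_1,\ldots,R_{k-1}$. The vector $Z$ held just before the $k$th update is a bijective image of $B$, and $V_1,\ldots,V_{u-1}$ are functions of $Z$. Moreover,
\[
V_u=Q+E(Z_{-k},R_k),
\]
where $Q$ is $Z_k$ plus a linear combination of $Z_1,\ldots,Z_{k-1}$. Condition on the $u\ell$ bits $(V_1,\ldots,V_{u-1},Q)$. By Lemma~\ref{lem-facts}(1), except with probability $2^{-\ell}$, the vector $Z$ retains min-entropy at least $(e+2-u)\ell\ge2\ell$. So does $Z_{-k}$, because it determines $Z$ once $Q$ is known. In that case $(R_k,V_u)$ is $\varepsilon$-uniform.

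Now list the seeds in order, inserting each $V_u$ just after $R_{k_u}$. We have shown that each pair $(R_{k_u},V_u)$ is, on average over the preceding terms, within $\varepsilon+2^{-\ell}\le2\varepsilon$ of uniform given those terms. Every other seed is exactly uniform given the preceding terms. The triangle inequality gives a total distance of at most $2e\varepsilon\le2m\varepsilon$.
\end{proof}

The third component produces the seed. Let $T:\Sigma\times\Sigma\to K^s$ be an $(\ell,\eta)$-two-source extractor with $\eta\ge2^{-\ell}$, and put
\begin{equation}\label{eq-G}
G(b)=\sum_{1\le i<i'\le s}T(b_i,b_{i'}).
\end{equation}

\begin{lemma}\label{lem-seed}
Let $B_1,\ldots,B_s$ be independent, and suppose that $\Hm(B_i),\Hm(B_{i'})\ge2\ell$ for some $i\ne i'$. Then $(G(B),B_{-i})$ is within statistical distance $2^{sa+2}\eta$ of $(\widetilde G,B_{-i})$, where $\widetilde G$ is uniform on $K^s$ and independent of $B$.
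\end{lemma}

\begin{proof}
Fix all payloads other than $B_i$ and $B_{i'}$. Then $G(B)$ is the sum of a function of $B_i$, a function of $B_{i'}$, and the term $T_0$ of~\eqref{eq-G} that involves both. For each nontrivial character $\chi:K^s\to\{\pm1\}$ there are therefore functions $\tau,\tau'$ with values $\pm1$ such that
\[
\E_{B_{i'}}\big|\E_{B_i}\chi(G(B))\big|=\E\big[\chi(T_0)\,\tau(B_i)\,\tau'(B_{i'})\big].
\]
Split the right side according to the four values of $(\tau(B_i),\tau'(B_{i'}))$. A part of probability less than $2^{-\ell}$ contributes at most $\eta$. On any other part, $B_i$ and $B_{i'}$ are conditionally independent with min-entropy at least $\ell$, so that part contributes at most $2\eta$. The total is at most $8\eta$.

By Fourier inversion, the distance of a distribution on $K^s$ from uniform is at most $\frac12\sum_{\chi\ne1}|\E\chi|$. Apply this to $G(B)$ given $B_{-i}$, and average over $B_{-i}$.
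\end{proof}

\subsection{Proof of Theorem~\ref{thm-main}}

\begin{proof}
Let $\beta_1\ge\cdots\ge\beta_\rho$ be the positive numbers among the $q$ smallest entries of $\delta$. Their sum exceeds $p\ge1$ and each is at most $1$, so $2\le\rho\le q$. Choose positive rationals $\mu_1\ge\cdots\ge\mu_\rho$ with sum $1$ and $p\mu_u<\beta_u$. Then choose a constant $m$ for which the numbers $e_u=m\mu_u$ are integers and
\begin{equation}\label{eq-margin}
pe_u+5\le\beta_um\qquad(u\in[\rho]).
\end{equation}
In particular, \eqref{eq-e} holds and $m\ge3$.

Apply Lemma~\ref{lem-li} with $\gamma=1/m$. Decreasing $c_1$ if necessary, assume $c_1\le1/m$. For a small constant $\kappa>0$, put
\[
\ell=\lfloor(1-\kappa)n/m\rfloor,\qquad a=n-m\ell,\qquad \eta=2^{-c_1m\ell}.
\]
Then $\kappa n\le a<\kappa n+m$. We fix $\kappa$ so that, for large $n$,
\begin{equation}\label{eq-a}
(s+1)a\le c_1m\ell/2\le\ell/2.
\end{equation}
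Thus we have an $(\ell,\eta)$-two-source extractor $T$ with $sa$ output bits, and $\eta\ge2^{-\ell}$. Put $d=\lfloor a/m\rfloor$ and $\varepsilon=n2^{-d/C_0}$. For large $n$ these satisfy the hypotheses of Lemma~\ref{lem-guv} with $N=(m-1)\ell$, and $\varepsilon=2^{-\Omega(n)}$.

For $r\in K$, define $\pi_r$ by~\eqref{eq-pi} using the first $md$ bits of $r$, and let
\[
\psi_r(b)=\Lambda\big(\pi_r(b_1),\ldots,\pi_r(b_s)\big).
\]
Permuting the symbols of each input preserves Definition~\ref{def}, so every $\psi_r$ is a combinatorial asymmetric AONT by Lemma~\ref{lem-linear}(3). Define $\phi$ by \eqref{eq-f}, \eqref{eq-phi} and~\eqref{eq-G}. By Lemma~\ref{lem-header}, $\phi$ is a combinatorial asymmetric $(t_i,t_o,s,2^n)$-AONT. Both $\phi$ and the inverse described in the proof of that lemma take polynomial time.

Fix a distribution in $\mathcal{P}_n(\delta)$, the sets $I$ and $J$, and a value of $X_I$. When sorted, the $q$ rates outside $I$ dominate the $q$ smallest rates. Hence there are distinct $i_1,\ldots,i_\rho\notin I$ with $\delta_{i_u}\ge\beta_u$, and~\eqref{eq-margin} gives $\Hm(X_{i_u})\ge(pe_u+5)\ell$.

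\emph{Step 1: fixing the headers.} Condition on all the input headers. The payloads $B_1,\ldots,B_s$ remain independent. Since $a\le\ell$, Lemma~\ref{lem-facts}(1) shows that, except with probability $s2^{-\ell}$,
\begin{equation}\label{eq-payload}
\Hm(B_{i_u})\ge(pe_u+3)\ell\qquad(u\in[\rho]).
\end{equation}
Fix headers for which this holds. The polynomial $f$ is now a bijective image of $G(B)$.

\emph{Step 2: replacing the seed by an independent one.} Let $\tilde f$ be a uniform polynomial of degree less than $s$, independent of $B$. For $r\in K$ put
\[
U(r)=P_{i_1,J,1}\big(\pi_r(B_{i_1})\big).
\]
For fixed $r$, this is a function of $B_{i_1}$ alone and has $pe_1\ell$ bits. Given $U(r)$, the payloads are therefore still independent. By~\eqref{eq-payload} and Lemma~\ref{lem-facts}(1), $B_{i_1}$ retains min-entropy at least $2\ell$ except with probability $2^{-\ell}$. Also $\Hm(B_{i_2})\ge2\ell$. Lemma~\ref{lem-seed} shows that, for every fixed $r$, the triples
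\begin{equation}\label{eq-fixed}
\big(f,\ U(r),\ B_{-i_1}\big)\quad\text{and}\quad\big(\tilde f,\ U(r),\ B_{-i_1}\big)
\end{equation}
are within distance $\eta'=2^{sa+2}\eta+2^{-\ell}\le2^{sa+3}\eta$. Next compare
\begin{equation}\label{eq-diag}
\big(f,\ U(f(0)),\ B_{-i_1}\big)\quad\text{and}\quad\big(\tilde f,\ U(\tilde f(0)),\ B_{-i_1}\big).
\end{equation}
In the sum defining their statistical distance, group the outcomes by the constant term $r$ of the polynomial. The terms in group $r$ also occur in the sum for~\eqref{eq-fixed} with that $r$. So the distance in~\eqref{eq-diag} is at most $2^a\eta'$.

By Lemma~\ref{lem-linear}(1), $Y_J$ is a function of the first triple in~\eqref{eq-diag}. Applying the same function to the second triple gives
\[
\widetilde Y_J=\big(\tilde f(\omega_j),\ \psi_{\tilde f(0)}(B)_j\big)_{j\in J}.
\]
Hence $Y_J$ and $\widetilde Y_J$ are within distance $2^a\eta'$.

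\emph{Step 3: the independent seed.} Let $\varepsilon_u(r)$ be the distance of $P_{i_u,J,u}(\pi_r(B_{i_u}))$ from uniform. By~\eqref{eq-payload} and Lemma~\ref{lem-hash}, the average of $\varepsilon_u(r)$ over $r\in K$ is at most $2m\varepsilon$.

Given $\tilde f$ with $\tilde f(0)=r$, the variables $\pi_r(B_i)$ are independent. So Lemma~\ref{lem-linear}(2) shows that $\psi_r(B)_J$ is $\sum_u\varepsilon_u(r)$-uniform. Consequently $(\tilde f,\psi_{\tilde f(0)}(B)_J)$ is $2sm\varepsilon$-uniform. The values of a uniform polynomial of degree less than $s$ at $p$ distinct points are jointly uniform, so $\widetilde Y_J$ is $2sm\varepsilon$-uniform as well.

The three steps show that the distance of $Y_J$ from uniform is at most
\begin{equation}\label{eq-total}
\varepsilon^*=s2^{-\ell}+2^{(s+1)a+3}\eta+2sm\varepsilon,
\end{equation}
which is $2^{-\Omega(n)}$ by~\eqref{eq-a}. This proves (1). Since $H(Y_J)\le pn$, Lemma~\ref{lem-facts}(2) gives
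\[
\Leak(I,J)=H(Y_J)-H(Y_J|X_I)\le\varepsilon^*pn+h_2(\varepsilon^*)=2^{-\Omega(n)},
\]
which proves (2).
\end{proof}

\begin{remark}
The proof makes no entropy assumption on the protected inputs. They may depend on one another arbitrarily, or be chosen by the adversary, as long as $X_I$ is independent of the remaining inputs.
\end{remark}

\begin{remark}\label{rem-old}
Lemma~\ref{lem-li} is needed only for the exponential rate of decay. Building on~\cite{CZ}, Li~\cite[Theorem 1.3]{Li15} gave polynomial-time $(k,N^{-\Omega(1)})$-two-source extractors with $k^{\Omega(1)}$ output bits for $k\ge\log^{O(1)}N$. Padding the payloads with zeros to a large polynomial length makes $\eta$ smaller than any prescribed inverse polynomial in $n$. In the proof above, first take $a=C'\log n+O(1)$ with $C'$ large, and then take $\eta$ small enough in~\eqref{eq-total}. For every constant $C$, this yields Theorem~\ref{thm-main} with $n^{-C}$ in place of $2^{-cn}$.
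\end{remark}

\section{Lower bounds on the leakage}\label{sec-below}

\subsection{Arbitrary transforms below the threshold}

The next theorem applies to all bijections, with no combinatorial or computational restriction.

\begin{theorem}\label{thm-conv}
Let $1\le t_i\le t_o<s$ and $\sigma(\delta)<s-t_o$. For every bijection $\phi$ of $\Gamma^s$ and every $J$ with $|J|=s-t_o$, there are a distribution in $\mathcal{P}_n(\delta)$ and a set $I$ with $|I|=t_i$ such that
\[
\Leak(I,J)\ge\frac{s-t_o-\sigma(\delta)}{s-t_i+1}\,n-1.
\]
\end{theorem}

\begin{proof}
Let $S$ index the $q$ smallest rates, and put $k_i=\lceil\delta_in\rceil$. Start with uniform inputs, for which $H(Y_J)=pn$. For each $i\in S$ in turn, replace the law of $X_i$ by the uniform law on the $2^{k_i}$ symbols $x$ for which the current value of $H(Y_J|X_i=x)$ is largest. Including the initial one, this gives $q+1$ distributions, all in $\mathcal{P}_n(\delta)$. Let $L$ be the maximum of $\Leak(I,J)$ over these distributions and all $I$ of size $t_i$.

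By independence, the step for $i$ does not change the law of $Y_J$ given $X_i=x$. Therefore
\[
H_{\rm new}(Y_J)\ge H_{\rm new}(Y_J|X_i)\ge H_{\rm old}(Y_J|X_i)\ge H_{\rm old}(Y_J)-L.
\]
The last inequality holds because $i$ belongs to some set $I$ of size $t_i$. So the final distribution has $H(Y_J)\ge pn-qL$. For $I=[s]\setminus S$, it also has
\[
H(Y_J|X_I)\le\sum_{i\in S}k_i\le\sigma(\delta)n+q.
\]
Subtracting gives $L\ge pn-qL-\sigma(\delta)n-q$, and the theorem follows.
\end{proof}

If $t_i=t_o$, then $\sigma(\delta)<s-t_o$ as soon as one rate is below $1$. Asymmetry is thus necessary in Theorem~\ref{thm-main}.

\subsection{Linear AONT}

\begin{theorem}\label{thm-lin}
Let $\phi$ be an $\mathbb{F}_2$-linear bijection of $\Gamma^s$, possibly composed with arbitrary permutations of the individual inputs and outputs. For every integer $1\le D\le n$, there are independent inputs, each of min-entropy at least $n-D$, and an index $i$ such that
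\[
H(X_i)-H(X_i|Y_1)\ge\lceil D/s\rceil.
\]
\end{theorem}

\begin{proof}
Permutations of individual blocks change none of the quantities involved, so assume that $\phi$ is linear. The first $D$ bits of $Y_1$ equal $\sum_iM_iX_i$ for some $D\times n$ binary matrices $M_i$. This map is surjective, so some $M_i$ has rank at least $\lceil D/s\rceil$. Let $X_i$ be uniform on $\Gamma$, and let every other $X_{i'}$ be uniform on $\ker M_{i'}$. Then $Y_1$ determines $M_iX_i$, whose entropy is the rank of $M_i$.
\end{proof}

Taking $D=\lfloor(1-\max_i\delta_i)n\rfloor$ gives leakage $\Omega(n)$ on $\mathcal{P}_n(\delta)$ when all the rates are below one, even if the adversary sees only one output.

\begin{example}
Let $(t_i,t_o,s)=(1,2,3)$, and let the inputs be independent with min-entropy at least $0.6n$ each. The lower bound of Theorem~\ref{thm-gu} can then be $0$, and every linear AONT leaks at least $\lfloor0.4n\rfloor/3$ bits for some such inputs. The transform of Theorem~\ref{thm-main} satisfies $H(X_i|Y_j)\ge H(X_i)-2^{-\Omega(n)}$ for all $i,j$ and all such inputs. If $0.6$ is replaced by $0.4$, every bijection leaks at least $n/15-1$ bits in the worst case.
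\end{example}

\begin{remark}
Independence cannot simply be dropped. Take any combinatorial asymmetric AONT with uniform inputs, and condition on the event that the first bits of $X_1$ and $Y_1$ agree. The resulting input tuple has min-entropy $sn-1$, yet $Y_1$ reveals a full bit of $X_1$.
\end{remark}

\section{Asymmetric AONT with independent inputs of unknown rates}\label{sec-univ}

We now give up efficiency, and in exchange remove the dependence on $\delta$, $t_i$ and $t_o$.

\begin{theorem}\label{thm-univ}
For every $s\ge3$ there is a constant $C$ with the following property. Let $0<\varepsilon\le1/2$ and $n\ge C\log(n/\varepsilon)$. Then there is a bijection $\phi$ of $\Gamma^s$ such that:
\begin{enumerate}
\item[(1)] $\phi$ is a combinatorial asymmetric $(t_i,t_o,s,2^n)$-AONT for all $1\le t_i<t_o<s$;
\item[(2)] for all mutually independent inputs and all $I,J\subseteq[s]$ with $J\ne\emptyset$ and
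\[
\sum_{i\notin I}\Hm(X_i)\ge|J|n+C\log(n/\varepsilon),
\]
$Y_J$ is $\varepsilon$-uniform for every fixed value of $X_I$, and $\Leak(I,J)\le\varepsilon|J|n+h_2(\varepsilon)$.
\end{enumerate}
\end{theorem}

Put $\zeta=\varepsilon/(4s)$ and $a=\lceil\log(8sn/\zeta^2)\rceil$. For $C$ large we have $a\le n/2$. In this section $K=\mathbb{F}_{2^a}$, $\Sigma=\mathbb{F}_{2^{n-a}}$ and $N=|\Sigma|$. Thus $N\ge|K|\ge2s+1$ and $2^{-n}\le\zeta$.

Call a distribution on $\Sigma$ \emph{$k$-good} if $|\E\chi|^2\le6n/k$ for every nontrivial additive character $\chi$. For a nonempty $A\subseteq\Sigma$, let $\Delta(A)$ be the least statistical distance from the uniform distribution on $A$ to an $|A|$-good distribution. The proof of Theorem~\ref{thm-univ} rests on two lemmas.

\begin{lemma}\label{lem-good}
There are permutations $\pi_r$ of $\Sigma$, for $r\in K$, such that $\sum_r\Delta(\pi_r(A))\le2\zeta|K|$ for every nonempty $A\subseteq\Sigma$.
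\end{lemma}

\begin{proof}
Choose the permutations independently and uniformly, and fix $A$ of size $k$. By Hoeffding's inequality for sampling without replacement~\cite{Hoeffding}, a given character violates the required bound on $\pi_r(A)$ with probability at most $2\exp(-3n)$. There are fewer than $2^n$ characters, so $\E\Delta(\pi_r(A))\le2^{-n}\le\zeta$.

Reveal the $k|K|$ values $\pi_r(x)$, for $x\in A$ and $r\in K$, one at a time. Any two outcomes of one step can be coupled by a transposition so that the final image sets differ in at most one element. Such a change alters $\Delta$ by at most $1/k$. The Doob martingale of $\sum_r\Delta(\pi_r(A))$ therefore has differences at most $1/k$.

By the Azuma--Hoeffding inequality, the sum exceeds $2\zeta|K|$ with probability at most $\exp(-\zeta^2|K|k/2)\le\exp(-2nk)$. There are at most $2^{nk}$ sets of size $k$, and $\sum_{k\ge1}2^{nk}\exp(-2nk)<1$.
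\end{proof}

Let $M$ be an $s\times s$ Cauchy matrix over $\Sigma$. All its square submatrices are nonsingular, so it defines a combinatorial asymmetric AONT for all $t_i\le t_o$; cf.~\cite{DES}.

\begin{lemma}\label{lem-fourier}
Let $W_1,\ldots,W_s$ be independent, where $W_i$ is $k_i$-good and $1\le k_i\le N$. If $\prod_ik_i\ge2^{sa}N^{|J|}$, then $(MW)_J$ is $\zeta$-uniform.
\end{lemma}

\begin{proof}
Let $M_J$ consist of the rows of $M$ indexed by $J$, and fix a nontrivial character $\chi$ of $\Sigma$. The Fourier coefficient of $(MW)_J$ at $\xi\in\Sigma^J$ is $\prod_i\E\chi((\xi^{\top}M_J)_iW_i)$.

For $\xi\ne0$, the set $Z$ of zero positions of $\xi^{\top}M_J$ has size less than $|J|$. A given $Z$ arises from at most $N^{|J|-|Z|}$ vectors $\xi$. So the sum of the squared coefficients over $\xi\ne0$ is at most
\[
\sum_{|Z|<|J|}N^{|J|-|Z|}\prod_{i\notin Z}\frac{6n}{k_i}\ \le\ \frac{(12n)^sN^{|J|}}{\prod_ik_i}\ \le\ \Big(\frac{12n}{2^a}\Big)^s\ \le\ \zeta^2.
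\]
The claim follows from Parseval's identity and the Cauchy--Schwarz inequality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-univ}]
Put $\psi_r(b)=M(\pi_r(b_1),\ldots,\pi_r(b_s))$, with the permutations of Lemma~\ref{lem-good}. Define $\phi$ by~\eqref{eq-f} and~\eqref{eq-phi}. Lemma~\ref{lem-header} gives (1) for every $G$. To obtain (2), we choose $G:\Sigma^s\to K^s$ uniformly at random.

Fix the headers, a nonempty $J$, and sets $A_i\subseteq\Sigma$ with
\begin{equation}\label{eq-Q}
Q:=\prod_{i\in[s]}|A_i|\ge2^{(s+1)a}N^{|J|}.
\end{equation}
Let $B$ be uniform on $A_1\times\cdots\times A_s$, and let $\tilde f$ be an independent uniform polynomial of degree less than $s$. For each $r$, replace the laws of the $\pi_r(B_i)$ by their nearest good distributions. Lemmas~\ref{lem-good} and~\ref{lem-fourier} then show that the pair $(\tilde f,\psi_{\tilde f(0)}(B)_J)$ is $(2s+1)\zeta$-uniform on its ambient set, which has size $V=2^{sa}N^{|J|}$.

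Fix a subset $\mathcal{T}$ of this ambient set. Over the choice of $G$, the polynomials $f_b$ given by~\eqref{eq-f} for different $b$ are independent and uniform. The fraction of $b\in A_1\times\cdots\times A_s$ with $(f_b,\psi_{f_b(0)}(b)_J)\in\mathcal{T}$ is thus an average of $Q$ independent indicators. Its mean is at most $|\mathcal{T}|/V+(2s+1)\zeta$. By Hoeffding's inequality and~\eqref{eq-Q}, it exceeds its mean by more than $\zeta$ with probability at most
\[
\exp(-2\zeta^2Q)\le\exp(-16snV).
\]
For each $J$, there are at most $2^{sa+sN+V}\le2^{3V}$ choices of the headers, the sets $A_i$ and $\mathcal{T}$. A union bound over these choices and over $J$ gives a function $G$ for which no such deviation occurs. For this $G$, the output $Y_J$ is $(2s+2)\zeta$-uniform whenever the headers are fixed and the payloads are uniform on a product set satisfying~\eqref{eq-Q}.

Now consider inputs as in (2). Fix $X_I$ and condition on the headers. By Lemma~\ref{lem-facts}(1), except with probability $s\zeta$, no input outside $I$ loses more than $a+\log(1/\zeta)$ bits of min-entropy. A distribution of min-entropy at least an integer $k$ is a convex combination of uniform distributions on sets of size $2^k$~\cite{CG}. So the law of the payloads is a convex combination of uniform laws on product sets whose size $Q$ satisfies
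\[
\log Q\ge|J|n+C\log(n/\varepsilon)-s\big(a+\log(1/\zeta)+1\big).
\]
For $C$ large in terms of $s$, this implies~\eqref{eq-Q}. Hence $Y_J$ is within $(3s+2)\zeta\le\varepsilon$ of uniform. The bound on $\Leak(I,J)$ follows from Lemma~\ref{lem-facts}(2).
\end{proof}

\section{Conclusion}\label{sec-concl}

For a fixed number of long independent blocks, almost perfect security requires neither uniform inputs nor knowledge of their distributions. An explicit combinatorial asymmetric AONT achieves it when the $s-t_i$ smallest min-entropy rates sum to more than $s-t_o$. No bijection achieves it when they sum to less, and no linear AONT achieves it when all the rates are below one.

We have not settled the boundary case $\sigma(\delta)=s-t_o$, or the exact worst-case leakage below the threshold. We also do not know whether the single transform of Theorem~\ref{thm-univ} can be made efficient. Finally, the constants in Theorem~\ref{thm-main} come from general-purpose extractors, and a construction suited to practical block lengths remains to be found.

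\end{document}
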